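# Node-by-Node Expansion of Sparse Gaussian Graphical Models: A Phase Transition in Worst-Case Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract**—The additive penalized log-likelihood expansion (APLE) of Song, Han and Xie grows a Gaussian graphical model one node at a time, never revising an earlier precision entry. We ask whether bounded degree and bounded condition number keep its error bounded as the graph grows. We run APLE from one node to all $p$ nodes, in the limit of many samples and vanishing penalty. Its *distortion* is the largest factor by which it overstates the variance of a linear statistic. For degree at most $d$, where $d\ge3$, and condition number at most $\kappa$, put $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $\eta=2\log(1/\rho)/\log(d-1)$. The worst distortion over models and node orders is bounded if $\eta>1$. If $\eta<1$, it is $O((\log p)^{2(1-\eta)})$ and at least $(\log p)^{2(1-32\eta)-o(1)}$. As $d\to\infty$ with $\kappa$ bounded, the constant $32$ improves to the optimal $1+o(1)$. The critical condition number is $1+\Theta(d^{-1/2})$, and it is the same for a uniformly random node order. In particular, triangular truncation can be unbounded on inverses of matrices with fixed degree and fixed condition number.

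**Index Terms**—Gaussian graphical model, incremental estimation, triangular truncation, noisy search, graph lifts

## 1 Introduction

A Gaussian graphical model records conditional dependence in the nonzero entries of a precision matrix. Refitting this matrix whenever a variable is added is expensive. Song, Han and Xie [1], extending [2], therefore build their overlapping subgraphs with a cheaper step, APLE, which keeps the current matrix and optimizes only the new row and column.

A new variable changes the true precision entries among its neighbors, so this step leaves an error. In a sparse, well-conditioned model one might expect these errors to stay local, since each node has few neighbors and correlations decay exponentially with graph distance. Do sparsity and good conditioning prevent the errors from accumulating?

We show that the answer depends on a competition between the decay of correlations and the growth of neighborhoods. Our contributions concern the large-sample limit of APLE run over all nodes, in the worst case over models. With $\eta$ as in the abstract, they are as follows.

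1) We identify the limit. Its covariance is the symmetric Gauss–Seidel preconditioner of the true covariance (Theorem 1).
2) We bound the distortion in every node order. It is $O(1)$ for $\eta>1$ and $O((\log p)^{2(1-\eta)})$ for $\eta<1$ (Theorem 2).
3) For every $d\ge3$, we construct models and orders with distortion at least $(\log p)^{2(1-32\eta)-o(1)}$. Degree $3$ and condition number $400$ already allow unbounded distortion (Theorem 3).
4) For large $d$ and bounded $\kappa$, a second construction replaces $32$ by $1+o(1)$ (Theorem 4). It also determines the order of the critical value of $\kappa-1$, for both worst and random node orders (Corollaries 1 and 2).

Ignoring every edge and fitting independent variables gives distortion at most $\kappa$. Above the threshold, APLE can therefore be worse than this baseline by an arbitrarily large factor.

Section 2 discusses earlier work, and Section 3 states the problem. Section 4 proves the bounds, Section 5 treats the threshold and random orders, and Section 6 concludes.

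## 2 Related Work

The APLE step has the form of a row update in primal solvers for the graphical lasso [3], [4]. Those solvers revisit the rows until convergence, whereas APLE visits each row once. The block-inverse calculation in Section 3 is standard in that literature.

Our question reduces to one about *triangular truncation*, the map that keeps the entries of a matrix above the diagonal. Its norm on $p\times p$ matrices has order $\log p$ [5], and Oswald [6] showed that this logarithm affects Gauss–Seidel iteration. Oswald and Zhou [7], in a result suggested by Kashin, proved that every Hermitian matrix has an ordering in which truncation increases the norm by at most an absolute constant factor. None of these results uses sparsity of the inverse.

Inverses of sparse, well-conditioned matrices decay exponentially with graph distance [8]. Our upper bound combines the Chebyshev approximation behind this fact with the logarithmic bound. On graphs of exponential growth, the inverse can have unbounded absolute row sums [9]. That does not make its truncation large, because truncation can preserve the cancellation among signs. To our knowledge, it was not known whether truncation can be unbounded at fixed degree and condition number. The lower bounds are our main contribution.

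Their proofs borrow several ideas. Placing a circuit inside the inverse of a sparse matrix comes from quantum complexity [10]. A connection between ordered search and the Hilbert matrix appears in [11]. Noisy binary search is classical [12], [13]. We also use iterated two-lifts [14] and the signing theorem of Marcus, Spielman and Srivastava [15], [16].

## 3 Problem Setup

### 3.1 Preliminary: The Expansion Step and Its Limit

Let $S$ be the sample covariance of $n$ independent observations from $N(0,\Sigma)$, and let $\Omega=\Sigma^{-1}$. Nodes are numbered in order of arrival. Throughout, $\|\cdot\|$ is the spectral norm.

Start with $\widehat\Omega^{(1)}=1/S_{11}$, and write $W_k=(\widehat\Omega^{(k)})^{-1}$. Let $s$ be the vector of sample covariances between node $k+1$ and the earlier nodes, and let $c$ be its sample variance. APLE [1, Eq. (4)] borders $\widehat\Omega^{(k)}$ with the column $(\theta,\theta_{k+1})$ that minimizes

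$$2s^T\theta+c\,\theta_{k+1}-\log(\theta_{k+1}-\theta^TW_k\theta)+2\lambda_k\|\theta\|_1. \tag{1}$$

We study this step with every node accepted. We do not study the variant [1, Eq. (9)] used in the experiments of that paper, which replaces $W_k$ by a sample covariance.

**Theorem 1.** *Let $D$ and $U$ be the diagonal and strictly upper triangular parts of $\Sigma$. Fix $p$, and let $n\to\infty$ with every $\lambda_k\to0$. Then, almost surely,*

$$W_p\to W:=(D+U)D^{-1}(D+U)^T=\Sigma+UD^{-1}U^T. \tag{2}$$

*Proof.* Minimizing (1) over $\theta_{k+1}$ gives $\theta_{k+1}-\theta^TW_k\theta=1/c$. The vector $\theta$ then minimizes $2s^T\theta+c\,\theta^TW_k\theta+2\lambda_k\|\theta\|_1$. Hence $v=-cW_k\theta$ satisfies $\|v-s\|_\infty\le\lambda_k$. Block inversion gives

$$W_{k+1}=\begin{bmatrix}W_k&0\\0&0\end{bmatrix}+\frac1c\begin{bmatrix}v\\c\end{bmatrix}\begin{bmatrix}v\\c\end{bmatrix}^T.$$

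The vector $(v,c)$, padded with zeros, converges to column $k+1$ of $D+U$. Summing the rank-one terms proves (2). □

Thus APLE is consistent only when $\Sigma$ is diagonal. For two standardized variables with correlation $r$, the new column converges to $(-r,1+r^2)$, whereas the true column is $(-r,1)/(1-r^2)$. The consistency argument in [1, Section 4.2] identifies the precision matrix of the first $k$ variables with the leading block of the precision matrix of the first $k+1$. These agree only when the new variable is independent of the earlier ones.

### 3.2 Problem Definition

Define the *distortion* by

$$\Delta(\Omega)=\max_{x\ne0}\frac{x^TWx}{x^T\Sigma x}=1+\|\Sigma^{-1/2}UD^{-1/2}\|^2.$$

We make two assumptions:

- A1: Each row of $\Omega$ has at most $d$ nonzero off-diagonal entries.
- A2: The condition number of $\Omega$ is at most $\kappa$, where $\kappa>1$.

The entries of $D$ lie between the extreme eigenvalues of $\Sigma$. With $\tau=\|U\|/\|\Sigma\|$, it follows that

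$$1+\tau^2\le\Delta(\Omega)\le1+\kappa^2\tau^2. \tag{3}$$

**Problem Definition.** *Determine the growth in $p$ of $\Delta(p,d,\kappa)$, the supremum of $\Delta(\Omega)$ over $p$-node models satisfying A1 and A2.*

This supremum includes all node orders. It is nondecreasing in $d$ and $\kappa$, and also in $p$, since isolated nodes can be added. Without A1, it has order $\log^2p$ by (3) and [5], [6].

Let $\alpha^-$ and $\alpha^+$ be the lower and upper limits of

$$\frac{\log\Delta(p,d,\kappa)}{2\log\log p}\qquad(p\to\infty).$$

For $d\ge3$, put

$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \eta=\frac{2\log(1/\rho)}{\log(d-1)}.$$

## 4 Distortion on Sparse Graphs

### 4.1 The Upper Bound

We use two standard facts. First, the strictly triangular part of a $p\times p$ matrix $M$ has norm at most $\lceil\log_2p\rceil\|M\|$. Indeed, repeated halving writes it as a sum of that many direct sums of submatrices of $M$. Second, if $A$ is symmetric with $\|A\|\le1$, then the Chebyshev polynomials satisfy $\|T_j(A)\|\le1$ and

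$$(1-z^2)\big((1+z^2)I-2zA\big)^{-1}=I+2\sum_{j\ge1}z^jT_j(A),\qquad |z|<1. \tag{4}$$

**Theorem 2.** *For fixed $d\ge3$ and $\kappa>1$,*

$$\Delta(p,d,\kappa)=\begin{cases}O(1),&\eta>1,\\ O((\log\log p)^2),&\eta=1,\\ O((\log p)^{2(1-\eta)}),&\eta<1.\end{cases}$$

*Proof.* Scale $\Omega$ so that its smallest eigenvalue is $(1-\rho)^2$. Then $\|\Sigma\|\ge1$, and $\Omega=(1+\rho^2)I-2\rho A$ with $\|A\|\le1$.

Let $v_j$ be the largest size of a ball of radius $j$ in the graph. Each row and column of $T_j(A)$ has at most $v_j$ nonzero entries and Euclidean norm at most one. Its absolute sum is therefore at most $\sqrt{v_j}$, and this also bounds the norm of the triangular part of $T_j(A)$. By (4),

$$\tau\le\frac2{1-\rho^2}\sum_{j\ge1}\rho^j\min\{\sqrt{v_j},\lceil\log_2p\rceil\}. \tag{5}$$

Now $v_j\le3(d-1)^j$ and $\rho=(d-1)^{-\eta/2}$. Split the sum where $(d-1)^{j/2}=\log p$, sum the two geometric series, and apply (3). □

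By (5), the distortion is bounded for every fixed $\kappa$ on graph families with uniformly subexponential growth. These include lattices of fixed dimension and all graphs with $d\le2$.

### 4.2 Layered Models

For a finite ordered set $X$ and a matrix $V$ indexed by $X$, define

$$\Psi(V)=\frac1{|X|}\Big(\sum_{y>x}V_{yx}-\sum_{y<x}V_{yx}\Big).$$

For a permutation matrix, this is the fraction of points moved up minus the fraction moved down. The logarithmic bound gives

$$|\Psi(V)|\le2\lceil\log_2|X|\rceil\,\|V\|. \tag{6}$$

Our examples have node set $X\times\{0,\ldots,N\}$. Write $\Sigma_{N0}$ for the covariance block between layers $N$ and $0$.

**Lemma 1.** *Some order of these nodes satisfies $\|U\|\ge|\Psi(\Sigma_{N0})|/2$.*

*Proof.* Order the nodes by their $X$-coordinate. Break all ties by increasing layer, or break all ties by decreasing layer. Let $u_i$ be the normalized indicator of layer $i$. In these two orders,

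$$u_N^T(U^T-U)u_0=\Psi(\Sigma_{N0})\pm\operatorname{tr}(\Sigma_{N0})/|X|.$$

One of the two values has modulus at least $|\Psi(\Sigma_{N0})|$. □

We will make $\Psi$ large by collecting a constant contribution from each of $L$ scales of the order. Each layer costs a factor of about $\rho$, so all $L$ scales must be reached in few layers. This is a search problem.

### 4.3 A Lower Bound for Every Degree

Consider the following game. A hidden value $\sigma$ is uniform on $\{1,\ldots,L\}$. A query $t\in\{1,\ldots,L\}$ returns $0$ if $t\le\sigma$, and a fresh fair bit otherwise. A deterministic strategy makes $q$ adaptive queries $t_j=t_j(a_1,\ldots,a_{j-1})$ and guesses $f(a)$ from the answers $a\in\{0,1\}^q$. Let $\nu$ be its probability of success.

**Lemma 2.** *For $L\ge2$ and $q=\lceil8\log_2L\rceil$, some strategy has $\nu\ge1/6$. For $L=2^q$, some strategy has $\nu=(3/4)^q$.*

*Proof.* Stop as soon as some value has posterior probability at least $1/3$, and guess that value. Spend any unused queries on $t=1$.

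Before stopping, we can choose $t$ so that the posterior probability $\pi$ of $\sigma<t$ lies in $[1/3,2/3]$. The answer then carries $H(\pi/2)-\pi$ bits of information about $\sigma$, where $H$ is binary entropy. This concave function exceeds $1/4$ at both endpoints. The chain rule gives

$$\tfrac q4\,\mathbb P(\text{the strategy never stops})\le\log_2L.$$

The strategy therefore stops with probability at least $1/2$, so $\nu\ge1/6$.

For the second claim, query the first element of the upper half of the current interval. Keep the upper half on answer $0$ and the lower half on answer $1$. Each binary digit of $\sigma-1$ is recovered with probability $3/4$, given that the earlier digits were. □

**Theorem 3.** *For all $d\ge3$ and $\kappa>1$, we have $\alpha^-\ge1-32\eta$. For $d=3$ and $\kappa=400$, we have $\alpha^->0$.*

*Proof.* We convert a strategy into a product of sparse orthogonal matrices, and then into a model.

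*The ordered set.* A point of $X$ consists of words $\xi_1,\ldots,\xi_L\in\{0,1\}^q$ and digits $\zeta_1,\ldots,\zeta_L\in\{0,1,2\}$. Order $X$ lexicographically, with significance increasing along

$$\xi_1,\zeta_1,\xi_2,\zeta_2,\ldots,\xi_L,\zeta_L,$$

and with each word compared lexicographically. Let $F_{t,j}$ flip bit $j$ of $\xi_t$, and let $Z_\sigma$ add one to $\zeta_\sigma$ modulo $3$. If $F$ is a product of distinct flips, then

$$\Psi(FZ_\sigma)=\begin{cases}1/3,&\text{all flips lie in words }\xi_t\text{ with }t\le\sigma,\\0,&\text{otherwise.}\end{cases} \tag{7}$$

In the first case, the most significant changed coordinate is $\zeta_\sigma$, which increases for two of its three values. In the second case, it is a bit, which increases for half of the points.

*The product.* Each point of $X$ determines an answer sequence recursively by $a_j=\xi_{t_j,j}$. Let $H_j$ apply the matrix $2^{-1/2}\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$ to the bit $\xi_{t_j,j}$. Changing this bit does not change $t_j$, so $H_j$ is a direct sum of orthogonal $2\times2$ blocks.

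Let $E_a$ be the coordinate projection onto points with answer sequence $a$. Then $P=\sum_aE_aZ_{f(a)}$ is a permutation matrix. Set

$$V=H_1\cdots H_q\,P\,H_q\cdots H_1.$$

Each $H_j$ preserves $a_1,\ldots,a_{j-1}$. In the product $E_aH_q\cdots H_1$, we may therefore replace $H_q,\ldots,H_1$ in turn by the Hadamard matrices on the fixed bits $(t_j(a),j)$. It follows that

$$V=\sum_a\Big(\prod_{j=1}^q\frac{I+(-1)^{a_j}F_{t_j(a),j}}2\Big)Z_{f(a)}.$$

Expanding the products and using (7), we obtain

$$\Psi(V)=\frac13\sum_a2^{-q}\prod_{j:\,t_j(a)\le f(a)}\big(1+(-1)^{a_j}\big)=\frac13\sum_a\mathbb P\big(a\mid\sigma=f(a)\big)=\frac{L\nu}3.$$

*The model.* Let $g=\lfloor\log_2(d-1)\rfloor$. On each side of $P$, multiply the $H_j$ together in $\lceil q/g\rceil$ consecutive groups of size at most $g$. Insert an identity between neighboring groups. This gives $V=B_N\cdots B_1$ with $N=4\lceil q/g\rceil-1$ orthogonal factors. The even factors are permutations. The odd factors have at most $2^g\le d-1$ nonzero entries in each row and column.

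Let $B$ have block $B_i$ in position $(i,i-1)$ and zeros elsewhere, and put

$$\Omega=(I-\rho B)^T(I-\rho B).$$

Since $B^TB$ is diagonal, the graph has degree at most $2^g+1\le d$. The spectrum lies in $[(1-\rho)^2,(1+\rho)^2]$, so A2 holds. Moreover, $\Sigma_{N0}=\rho^NV$. Lemma 1 gives an order with

$$\tau\ge(1-\rho)^2\rho^NL\nu/6. \tag{8}$$

For the first strategy of Lemma 2, $N=32(\log_2L)/g+O(1)$. Since $g\ge\frac12\log_2(d-1)$, the right side of (8) is at least a constant times $L^{1-32\eta}$. The logarithm of the number of nodes is $\Theta(L\log L)$. Monotonicity in $p$ and (3) now give $\alpha^-\ge1-32\eta$.

For $d=3$, the second strategy has $N=4q-1$. The right side of (8) is then a constant times $(3\rho^4/2)^q$. At $\kappa=400$ we have $\rho=19/21$ and $3\rho^4/2>1$, so this is a positive power of $L$. □

Theorems 2 and 3 give, for every $d\ge3$ and $\kappa>1$,

$$\min\{1,\eta\}\le1-\alpha^+\le1-\alpha^-\le\min\{1,32\eta\}.$$

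Sparsity therefore always lowers the exponent. At fixed degree and large $\kappa$, the reduction has order $\kappa^{-1/2}$.

### 4.4 The Sharp Constant for Large Degree

To remove the factor $32$, we let each layer choose among nearly $d$ alternatives. We need two published results.

*Signing theorem* ([15]; see [16] for multiple edges). The edges of a finite bipartite multigraph of maximum degree at most $r$ can be signed so that the signed biadjacency matrix has norm at most $2\sqrt r$.

*Two-constant theorem* [17]. Let $J\subset(0,R)$ be a closed interval of positive length. Let $\omega$ be the probability that planar Brownian motion from $0$ hits $J$ before the circle $|z|=R$. If $\varphi$ is analytic near the disc $|z|\le R$ and $|\varphi|\le M$ on it, then

$$|\varphi(0)|\le\big(\max_J|\varphi|\big)^\omega M^{1-\omega}.$$

For $J=[\gamma\rho,\rho]$, the number $\omega$ is positive and depends only on $\gamma$ and $R/\rho$. It increases to one as $R/\rho\to\infty$, because planar Brownian motion almost surely hits a given segment.

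**Lemma 3.** *Let $m\ge2$ and $b,h\ge1$ be integers. Put $L=m^h$, $N=2h+1$ and $\beta=1+\sqrt{8/b}$. There are an ordered set $X$ with $2^L\le|X|\le2^{4L}$ and matrices $B_1,\ldots,B_N$ indexed by $X$ such that*

$$\Psi(B_N\cdots B_1)\ge L/6.$$

*Each $B_i$ has norm at most $\beta$ and at most $2mb$ nonzero entries in each row and column.*

*Proof.* We build a network that changes with time, and then encode time in the order.

*The changing network.* Identify the *labels* $w\in\{1,\ldots,m\}^h$ with $1,\ldots,L$ in dictionary order. Stage $i\le h$ joins input label $w$ to output label $w'$ whenever they agree outside position $i$. Call this edge *alive at time $\sigma$* if $w'$ and $\sigma$ have the same first $i$ letters. These times form an interval $[l,r]$.

Let $\Gamma_i(\sigma)$ have entry $m^{-1/2}$ on every edge alive at $\sigma$, and put $\Gamma_i(0)=\Gamma_i(L+1)=0$. The live edges form disjoint stars with $m$ leaves, so $\|\Gamma_i(\sigma)\|\le1$.

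Replace each edge by $2b$ parallel copies:

- $b$ *birth* copies, with date $l$ and weight $1/(b\sqrt m)$;
- $b$ *death* copies, with date $r+1$ and weight $-1/(b\sqrt m)$.

The resulting multigraph has degree $2mb$. Its copies with date at most $\sigma$ sum to $\Gamma_i(\sigma)$.

The full network consists of stages $1,\ldots,h$, a middle stage defined below, and the transposes of stages $h,\ldots,1$.

*The lifts.* A point of $X$ consists of a label, $L+1$ bits and $L$ ternary digits. Order $X$ lexicographically, with significance increasing along

$$w,\xi_1,\zeta_1,\ldots,\xi_L,\zeta_L,\xi_{L+1}.$$

Thus $|X|=L\,2^{L+1}3^L$, which is in the stated range. The middle stage is the permutation that adds one to $\zeta_w$ modulo $3$.

In every other stage, attach the bits in the order $s=L+1,\ldots,1$. Before step $s$, the vertices on each side are the tuples $(w,\xi_{s+1},\ldots,\xi_{L+1})$. Step $s$ has three parts.

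1) By a fixed rule, sign the edges of date at least $s$ so that their signed, weighted matrix has norm at most $2\sqrt{2mb}/(b\sqrt m)=\beta-1$. The signing theorem allows this because all weights have the same modulus.
2) Multiply all these signs by one fair random sign, chosen independently for each stage and step. Give every other edge the sign $+1$.
3) Replace each edge by two edges with the same date and weight. They preserve the new bit $\xi_s$ if the sign is $+1$, and flip it otherwise.

Splitting functions into their even and odd parts in $\xi_s$ shows that the new matrix is orthogonally equivalent to the direct sum of the old matrix and its signed version. Edges of date below $s$ have preserved every bit attached so far. Their sum is therefore $\Gamma_i(s-1)\otimes I$ or its transpose. Hence the signed version has norm at most $\beta$.

The initial matrix is zero, so the final matrix has norm at most $\beta$. Lifting preserves degrees. Letting these stages act as the identity on the ternary digits completes the definition of $B_1,\ldots,B_N$.

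*The value of $\Psi$.* Expand $V=B_N\cdots B_1$ over *routes*, meaning paths of edge copies through the unlifted network. A route and a starting value of $(\xi,\zeta)$ determine one lifted path. Consider a route with middle label $\sigma$ and largest date $\ell$.

Bits above $\xi_\ell$ do not change. For a fixed starting point, the net changes of $\xi_\ell,\ldots,\xi_1$ are independent fair bits. To see this, condition on the random signs at all steps above $s$, where $s\le\ell$. The net change of $\xi_s$ is then determined by a known sign times a nonempty product of fresh fair signs from distinct stages.

The changes of $\xi_s$ and of higher coordinates do not depend on the starting value of $\xi_s$. Paths whose most significant changed coordinate is $\xi_s$ therefore move up and down equally often. The remaining paths have $\zeta_\sigma$ as their most significant changed coordinate. They have probability $2^{-(\ell-\sigma)_+}$ and mean direction $1/3$. Thus

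$$\mathbb E\Psi(V)=\frac1{3L}\sum_{\text{routes}}\text{weight}\cdot2^{-(\ell-\sigma)_+}. \tag{9}$$

Each of the $L^3$ choices of initial, middle and final labels determines one underlying path. All its edges are alive at $\sigma$. Their birth dates are at most $\sigma$, and their death dates are at least $\sigma+1$. The edge just before the middle has death date exactly $\sigma+1$.

If any other edge uses a death copy, the birth and death copies of this particular edge give the same $\ell$ and cancel in (9). If all other edges use birth copies, the total contribution is $m^{-h}(1-\frac12)=1/(2L)$. Therefore $\mathbb E\Psi(V)=L/6$, and some outcome attains at least this value. □

**Theorem 4.** *(a) Fix $\kappa_0>1$. As $d\to\infty$, uniformly over $1<\kappa\le\kappa_0$,*

$$1-\alpha^\pm=(1+o(1))\min\{1,\eta\}.$$

*(b) Fix $c>2+4\sqrt2$. If $\rho=c/\sqrt d$ and $d$ is sufficiently large, then $\alpha^->0$.*

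*Proof.* Apply Lemma 3 with $m=\lfloor d/(4b)\rfloor$, and form the block matrix $B$ as in Theorem 3. Now $B^TB$ need not be diagonal, so we use a different family of models:

$$A=\frac{B+B^T}{2\beta},\qquad \Omega(z)=(1+z^2)I-2zA,\qquad 0<z\le\rho.$$

Each has degree at most $4mb\le d$ and condition number at most $\kappa$. Let $\Sigma(z)=\Omega(z)^{-1}$.

The block $T_j(A)_{N0}$ vanishes for $j<N$. Since $T_N$ has leading coefficient $2^{N-1}$, we have $T_N(A)_{N0}=V/(2\beta^N)$. By (4),

$$(1-z^2)\Psi(\Sigma(z)_{N0})=z^N\varphi(z),\qquad \varphi(z)=2\sum_{j\ge0}\Psi\big(T_{N+j}(A)_{N0}\big)z^j.$$

Here $\varphi(0)\ge L\beta^{-N}/6$. By (6), every coefficient of $\varphi$ has modulus at most $16L$.

Fix $0<\gamma<1$ and $\rho<R<1$. Apply the two-constant theorem with $M=16L/(1-R)$. It gives a point $z\in[\gamma\rho,\rho]$ with $|\varphi(z)|\ge c_1L\beta^{-N/\omega}$, where $c_1>0$ does not depend on $h$. Since $\|\Sigma(z)\|\le(1-\rho)^{-2}$, Lemma 1 gives an order with

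$$\tau\ge c_2L\big(\gamma\rho\,\beta^{-1/\omega}\big)^N,$$

where $c_2>0$ is also independent of $h$.

We have $N=2\log L/\log m+1$, and the logarithm of the number of nodes is $\Theta(L)$. Letting $h\to\infty$ and using monotonicity in $p$, we obtain

$$1-\alpha^-\le\frac{2\log(1/(\gamma\rho))+(2/\omega)\log\beta}{\log m}. \tag{10}$$

For (a), let $\rho_0$ correspond to $\kappa_0$. Fix $R\in(\rho_0,1)$ and take $b=\lceil\log d\rceil$. Then $\beta\to1$ and $\log m\sim\log(d-1)$. For fixed $\gamma$, the number $\omega$ is bounded away from zero over $\rho\le\rho_0$. Hence, uniformly,

$$\frac{1-\alpha^-}{\eta}\le1+\frac{\log(1/\gamma)}{\log(1/\rho_0)}+o(1).$$

Let $\gamma\to1$, and combine this with $\alpha^-\ge0$ and Theorem 2.

For (b), take $b=1$ and $R=1/2$. Then $2\beta=2+4\sqrt2$, so we can fix $\gamma<1$ with $\gamma c>2\beta$. As $d\to\infty$, we have $\omega\to1$ and $\gamma\rho\sqrt m\to\gamma c/2>\beta$. The right side of (10) is eventually below one. □

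## 5 The Threshold and Random Orders

Let $\kappa_c(d)$ be the supremum of those $\kappa$ for which $\Delta(p,d,\kappa)$ is bounded in $p$.

**Corollary 1.** *The threshold $\kappa_c(d)$ is finite exactly when $d\ge3$. We have $33<\kappa_c(3)\le400$, and as $d\to\infty$,*

$$4-o(1)\le\sqrt d\,\big(\kappa_c(d)-1\big)\le8+16\sqrt2+o(1).$$

*Proof.* The case $d\le2$ follows from (5). Theorem 2 gives boundedness when $\rho<(d-1)^{-1/2}$. For $d=3$, this means $\kappa<(3+2\sqrt2)^2\approx33.97$. Theorems 3 and 4(b) give the upper bounds. Finally, $\kappa=1+4\rho+O(\rho^2)$ as $\rho\to0$. □

When no prior information is available, [1] suggests adding the nodes in random order. This does not move the threshold.

**Corollary 2.** *Fix $d$ and $\kappa$. The expected distortion in a uniformly random order is bounded over all models satisfying A1 and A2 if and only if $\Delta(p,d,\kappa)$ is bounded in $p$.*

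*Proof.* A bound for every order also bounds the expectation. Conversely, take a model on $p_0$ nodes with distortion $\Delta_0$ in some order, and form $p_0!$ disjoint copies. This preserves A1 and A2. A uniform order induces independent uniform orders on the copies. With probability at least $1-1/e$, some copy receives the specified order. By (2), the distortion of a disjoint union is the maximum over its components. The expectation is therefore at least $(1-1/e)\Delta_0$. □

A suitable order does prevent this growth. By [7, Theorem 3] and (3), every model satisfying A2 has an order, depending on $\Sigma$, with distortion $O(\kappa^2)$.

## 6 Conclusion and Future Work

Bounded degree and bounded condition number do not by themselves control the large-sample error of APLE. The worst-case distortion is bounded below a critical condition number $1+\Theta(d^{-1/2})$ and unbounded above it. Sparsity lowers the exponent of $\log p$. We determined that reduction within a factor of $32$ for every $d\ge3$, and to leading order for large $d$ and bounded $\kappa$.

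The exact exponent and threshold at fixed $d$ remain open. Our examples are very large, so they rule out dimension-free guarantees without predicting the error on a network of a few hundred nodes. It would also be useful to understand the distortion at a fixed positive penalty, and the effect of the acceptance test that [1] uses to limit the size of a subgraph.

## References

[1] G. Song, L. Han, and K. Xie, "Overlapping decomposition for Gaussian graphical modeling," *IEEE Trans. Knowl. Data Eng.*, vol. 27, no. 8, 2015.

[2] L. Han, G. Song, G. Cong, and K. Xie, "Overlapping decomposition for causal graphical modeling," in *Proc. ACM SIGKDD*, 2012, pp. 114–122.

[3] R. Mazumder and T. Hastie, "The graphical lasso: New insights and alternatives," *Electron. J. Statist.*, vol. 6, 2012.

[4] R. Mazumder and D. K. Agarwal, "A flexible, scalable and efficient algorithmic framework for primal graphical lasso," arXiv:1110.5508, 2011.

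[5] S. Kwapień and A. Pełczyński, "The main triangle projection in matrix spaces and its applications," *Studia Math.*, vol. 34, 1970.

[6] P. Oswald, "On the convergence rate of SOR: A worst case estimate," *Computing*, vol. 52, pp. 245–255, 1994.

[7] P. Oswald and W. Zhou, "Random reordering in SOR-type methods," *Numer. Math.*, vol. 135, 2017; arXiv:1510.04727.

[8] S. Demko, W. F. Moss, and P. W. Smith, "Decay rates for inverses of band matrices," *Math. Comp.*, vol. 43, 1984.

[9] R. Tessera, "The inclusion of the Schur algebra in $B(\ell^2)$ is not inverse-closed," *Monatsh. Math.*, vol. 164, 2011.

[10] A. W. Harrow, A. Hassidim, and S. Lloyd, "Quantum algorithm for linear systems of equations," *Phys. Rev. Lett.*, vol. 103, 150502, 2009.

[11] P. Høyer, J. Neerbek, and Y. Shi, "Quantum complexities of ordered searching, sorting, and element distinctness," *Algorithmica*, vol. 34, 2002.

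[12] M. Horstein, "Sequential transmission using noiseless feedback," *IEEE Trans. Inf. Theory*, vol. 9, 1963.

[13] U. Feige, P. Raghavan, D. Peleg, and E. Upfal, "Computing with noisy information," *SIAM J. Comput.*, vol. 23, 1994.

[14] Y. Bilu and N. Linial, "Lifts, discrepancy and nearly optimal spectral gap," *Combinatorica*, vol. 26, 2006.

[15] A. W. Marcus, D. A. Spielman, and N. Srivastava, "Interlacing families I: Bipartite Ramanujan graphs of all degrees," *Ann. of Math.*, vol. 182, 2015.

[16] C. Hall, D. Puder, and W. F. Sawin, "Ramanujan coverings of graphs," *Adv. Math.*, vol. 323, 2018.

[17] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge, U.K.: Cambridge Univ. Press, 1995, Section 4.3.
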